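\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\maxiteration}{\ensuremath{\mathsf{MaxIteration}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hpi}{\hat{\pi}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A One-Step Analysis of Max Value Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to combine several policies in reinforcement learning is to follow, at each state, the one whose value is highest. Hussing, Kearns, Roth, Sengupta and Sorrell showed that their \maxiteration{} algorithm competes with an approximate version of this rule using only a regression oracle. Their proof compares the trajectory distributions of two policies outside a bad event. We give a simpler proof, which sums a single inequality about one transition. It recovers the full theorem with an explicit bound, valid for every oracle accuracy and benchmark slack, whose leading constant is optimal for the algorithm. The same summation shows that a much less accurate oracle suffices for competing with the best individual policy.
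\end{abstract}

\section{Introduction}\label{sec:intro}

When the state space of a Markov decision process (MDP) is very large, finding an optimal policy is often out of reach. A more modest goal is to improve on $K$ given \emph{constituent} policies. A \emph{max-following} policy does so by acting, at each state, as a constituent of largest value there, and it never does worse than any constituent \citep{cheng2020}.

The constituents' values are usually unknown. The \maxiteration{} algorithm of \citet{hussing2024} estimates them by regression, one time step after another, and acts greedily on the estimates. Their main theorem (Theorem~3.1 of that paper) says that, over a horizon $H$, mean squared error $\alpha\in\Theta(\varepsilon^3/(KH^4))$ is enough to come within $O(\varepsilon)$ of the worst policy that is max-following up to a slack $\beta\in\Theta(\varepsilon/H)$.

Their proof works with whole trajectories. It defines sets of bad states and bad trajectories, and uses a product formula to show that the learned policy and a benchmark policy give the same probability to every other trajectory. It then splits both returns by conditioning, transfers the probability of the bad event from one policy to the other, and bounds that probability by Markov's inequality and two union bounds. Our goal is a proof that looks at only one transition.

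\subsection{Results}\label{ssec:results}

We prove that \maxiteration{} falls short of the benchmark by at most $KH(H+1)\alpha/\beta^2$, for all $\alpha$ and $\beta$ (Theorem~\ref{thm:main}). The theorem of \citet{hussing2024} follows by substitution. The idea is to treat squared error, suitably scaled, as an additional reward for the learner. At any state, either the learner acts as a benchmark policy does, or this additional reward exceeds everything that remains to be earned. This is one inequality, and its sum over time steps is the theorem. There is no bad event to condition on or to bound, and the trajectory distribution of the benchmark policy is never compared with the learner's. The only tools are the Bellman equation and $(x-y)^2\le 2(x^2+y^2)$.

Section~\ref{sec:benchmark} contains two complements, neither of which is needed for the main proof. First, the same summation shows that $\alpha=\varepsilon^2/(2KH^2)$ suffices for competing with the best constituent (Corollary~\ref{cor:fixed}), where \citet{hussing2024} use $\Theta(\varepsilon^3/(KH^4))$. Second, the short proof loses essentially nothing: for $K\ge3$, an example matches its bound up to a factor $1+O(1/H)$ at the parameters above (Observation~\ref{obs:tight}).

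\subsection{Related work}\label{ssec:related}

The algorithm, the benchmark and the theorem are due to \citet{hussing2024}. We also keep their idea of comparing the learner with a benchmark policy that copies it at most states.

The telescoping sum is the performance difference argument of \citet{kakade2002}. Its closest use is in the analysis of forward training for imitation learning, by \citet{ross2010} and \citet[Theorem~2.2]{ross2011}. There, the gap to an expert is bounded by any loss that dominates disagreement with the expert, averaged over the learner's own states. Our contribution is to notice that this pattern fits \maxiteration{}, with an expert chosen after training and with scaled squared error as the loss. Bounding the suboptimality of a greedy choice by squared error, as in \eqref{eq:greedy}, is a standard step in reductions to regression (see, e.g., \citealp{beygelzimer2009}). Lemma~\ref{lem:fixed} is the argument of \citet{cheng2020} for exact max-following with an error term added. We prove everything we use.

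A later paper \citep{adversarial2025} studies max-following for regret minimization under adversarial initial states, and gives a regret lower bound in terms of $\beta$. We have seen only its abstract and make no comparison with its proofs.

\section{Preliminaries}\label{sec:prelims}

We work in the setting of \citet{hussing2024}. Write $[N]=\{0,\dots,N-1\}$. An episodic MDP has states $\mathcal S$, actions $\mathcal A$, rewards $R(s,a)\in[0,1]$, transition kernel $P$, initial distribution $\mu_0$ and horizon $H$. A policy $\pi$ assigns an action distribution $\pi_h(s)$ to each time $h\in[H]$ and state $s$. The spaces may be infinite. All functions are assumed measurable, and ties are broken by an arbitrary fixed measurable rule.

We write $\E_\pi$ for expectation over an episode of $\pi$ with $s_0\sim\mu_0$, and $r_h=R(s_h,a_h)$. Conditioning on $s_h=s$ means starting the episode from $s$ at time $h$. The values and the return of $\pi$ are
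\[
V_h^\pi(s)=\E_\pi\Big[\sum_{t=h}^{H-1}r_t \Bigm| s_h=s\Big]\in[0,H-h],
\qquad
J(\pi)=\E_{s\sim\mu_0}[V_0^\pi(s)],
\]
with $V_H^\pi=0$. The Bellman equation reads $V_h^\pi(s)=\E_\pi[r_h+V_{h+1}^\pi(s_{h+1})\mid s_h=s]$. This expectation is over a single transition, so it may be taken under any policy that agrees with $\pi$ at $(h,s)$. We fix constituents $\pi^k$, $k\in[K]$, and abbreviate $V_h^k=V_h^{\pi^k}$.

\begin{definition}[Regression oracle]\label{def:oracle}
Let $\alpha\in(0,1]$. Given a time $h$ and sampling access to an efficiently samplable distribution $\mu$, the oracle $\mathcal O_\alpha^k(\mu,h)$ returns a function $\hV_h^k$ with $\E_{s\sim\mu}[(\hV_h^k(s)-V_h^k(s))^2]\le\alpha$.
\end{definition}

Our upper bounds hold for every sequence of answers meeting this definition, so we treat the answers as fixed functions.

\begin{definition}[Approximate max-following policies]\label{def:benchmark}
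A constituent $\pi^k$ is \emph{$\beta$-good} at $(h,s)$ if $V_h^k(s)\ge\max_{j}V_h^j(s)-\beta$. A policy $\pi$ belongs to $\Pi_\beta$ if, at every $(h,s)$, we have $\pi_h(s)=\pi_h^k(s)$ for some $\pi^k$ that is $\beta$-good there.
\end{definition}

Minima over $\Pi_\beta$ may be read as infima.

\section{The \maxiteration{} learning algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:maxiteration} restates the procedure of \citet{hussing2024}. It builds a policy $\hpi$ from the first step to the last and never revises a step. The distribution $\mu_h$ on which it fits the estimates at time $h$ is therefore the law of $s_h$ under the final policy.

\begin{algorithm}[ht]
\caption{$\maxiteration_\alpha$ \citep{hussing2024}}\label{alg:maxiteration}
\begin{algorithmic}[1]
\For{$h=0,\dots,H-1$}
\State let $\mu_h$ be the law of the state reached by running $\hpi_0,\dots,\hpi_{h-1}$ from $\mu_0$
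\State $\hV_h^k\gets\mathcal O_\alpha^k(\mu_h,h)$ for each $k\in[K]$
\State define $\hpi_h(s)=\pi_h^{k}(s)$, where $k=\argmax_{j\in[K]}\hV_h^j(s)$
\EndFor
\State \Return $\hpi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every MDP, every $K$ constituents, and all $\alpha\in(0,1]$ and $\beta>0$, Algorithm~\ref{alg:maxiteration} makes $HK$ oracle queries and its output satisfies
\[
J(\hpi)\ \ge\ \min_{\pi\in\Pi_\beta}J(\pi)-\frac{KH(H+1)\,\alpha}{\beta^2}.
\]
In particular, the last term is $O(\varepsilon)$ whenever $\alpha\in\Theta(\frac{\varepsilon^3}{KH^4})$ and $\beta\in\Theta(\frac{\varepsilon}{H})$.
\end{theorem}

\begin{proof}
There is one query for each pair $(h,k)$. Put $L_h(s)=\sum_{k}(\hV_h^k(s)-V_h^k(s))^2$, so that $\E_{s\sim\mu_h}[L_h(s)]\le K\alpha$. Let $\pi\in\Pi_\beta$ act as $\hpi$ wherever $\hpi$ selects a $\beta$-good constituent, and follow a constituent of largest true value elsewhere. We claim that for all $h$ and $s$,
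\begin{equation}\label{eq:step}
V_h^\pi(s)\ \le\ \E_{\hpi}\big[r_h+V_{h+1}^\pi(s_{h+1})\bigm| s_h=s\big]\ +\ (H-h)\,\frac{2L_h(s)}{\beta^2}.
\end{equation}
Both terms on the right are nonnegative, so it is enough that one of them is at least $V_h^\pi(s)$. Let $\pi^k$ be the constituent that $\hpi$ selects at $(h,s)$. If it is $\beta$-good, the first term equals $V_h^\pi(s)$ by the Bellman equation. Otherwise $V_h^j(s)-V_h^k(s)>\beta$ for some $j\ne k$, while $\hV_h^k(s)\ge\hV_h^j(s)$ gives
\begin{equation}\label{eq:greedy}
V_h^j(s)-V_h^k(s)\ \le\ \big(\hV_h^k(s)-V_h^k(s)\big)-\big(\hV_h^j(s)-V_h^j(s)\big)\ \le\ \sqrt{2L_h(s)}.
\end{equation}
Then the second term exceeds $H-h\ge V_h^\pi(s)$. This proves the claim.

Average \eqref{eq:step} over $s\sim\mu_h$, the law of $s_h$ under $\hpi$, and sum over $h$. The terms $\E_{\hpi}[V_h^\pi(s_h)]$ telescope, leaving
\[
J(\pi)\ \le\ J(\hpi)+\frac{2K\alpha}{\beta^2}\sum_{h=0}^{H-1}(H-h)\ =\ J(\hpi)+\frac{KH(H+1)\,\alpha}{\beta^2}.\qedhere
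\]
\end{proof}

\section{The approximate max-following benchmark}\label{sec:benchmark}

We now relate the benchmark and the learned policy to the best constituent, and then show that Theorem~\ref{thm:main} is sharp. For the first task we repeat the summation above with $\max_kV_h^k$ in place of $V_h^\pi$, following \citet{cheng2020}.

\begin{lemma}[Switching between constituents]\label{lem:fixed}
Let $\pi$ follow constituent $k(h,s)$ at $(h,s)$. Put $M_h(s)=\max_jV_h^j(s)$ and $g_h(s)=M_h(s)-V_h^{k(h,s)}(s)$. Then
\[
J(\pi)\ \ge\ \max_{k}J(\pi^k)-\sum_{h=0}^{H-1}\E_\pi[g_h(s_h)].
\]
\end{lemma}

\begin{proof}
Fix $(h,s)$ and let $k=k(h,s)$. The Bellman equation for $\pi^k$ and the bound $V_{h+1}^k\le M_{h+1}$ give
\[
M_h(s)=V_h^k(s)+g_h(s)\le\E_\pi[r_h+M_{h+1}(s_{h+1})\mid s_h=s]+g_h(s).
\]
Average over the law of $s_h$ under $\pi$ and sum over $h$. The claim follows because $M_H=0$ and $\E_{s\sim\mu_0}[M_0(s)]\ge\max_kJ(\pi^k)$.
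\end{proof}

\begin{corollary}\label{cor:fixed}
The benchmark and the output of Algorithm~\ref{alg:maxiteration} satisfy
\[
\min_{\pi\in\Pi_\beta}J(\pi)\ge\max_kJ(\pi^k)-H\beta
\qquad\text{and}\qquad
J(\hpi)\ge\max_kJ(\pi^k)-H\sqrt{2K\alpha}.
\]
\end{corollary}

\begin{proof}
For $\pi\in\Pi_\beta$ we can choose $k(h,s)$ so that $g_h\le\beta$. For $\hpi$, inequality \eqref{eq:greedy} holds for every $j\neq k$, so $g_h\le\sqrt{2L_h}$. Jensen's inequality then gives $\E_{\hpi}[g_h(s_h)]\le\sqrt{2K\alpha}$.
\end{proof}

The first bound is Lemma~4.1 of \citet{hussing2024}. The second gives the conclusion of their Corollary~4.2 already at $\alpha=\varepsilon^2/(2KH^2)$. No such saving is possible against $\Pi_\beta$. As in the compounding-error examples of imitation learning \citep{ross2010}, one mistake can cost the rest of the episode.

\begin{observation}\label{obs:tight}
Let $K\ge3$, $\alpha\in(0,1]$ and $\beta\in(0,1)$, and let $p\in(0,1)$ satisfy $p<2K\alpha/\beta^2$. For every $H$ there are an MDP, $K$ constituents and valid oracle answers for which
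\[
\min_{\pi\in\Pi_\beta}J(\pi)-J(\hpi)\ \ge\ p\,(1-p)^H\,\frac{H(H-1)}2.
\]
\end{observation}

\begin{proof}
Choose $\delta\in(\beta/2,1/2)$ with $2p\delta^2\le K\alpha$, and $\gamma\in(\beta,2\delta)$. The actions are the integers modulo $K$, and $\pi^k$ always plays $k$. The states are an absorbing sink with reward $0$ and the pairs $(i,u)$, where $i$ is an integer modulo $K$ and $u\in\{0,1\}$. Initially $i$ is uniform. At every step, including the first, the bit $u$ is drawn independently and equals $1$ with probability $p$. At $(i,u)$, action $i$ pays $1$ and advances the first coordinate to $i+1$. Every other action leads to the sink; action $i+1$ pays $1-\gamma$ and the rest pay $0$.

Since $K\ge3$, action $i$ pays nothing once the first coordinate is $i+1$. So at $(i,u)$ and at every time, $\pi^i$ has value $1$, $\pi^{i+1}$ has value $1-\gamma$, and the others have value $0$. Only $\pi^i$ is $\beta$-good, and every policy in $\Pi_\beta$ has return $H$.

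Let the estimates be exact, except that $\hV_h^i(i,1)=1-\delta$ and $\hV_h^{i+1}(i,1)=1-\gamma+\delta$ for all $i$ and $h$. Then $\hpi$ plays $i$ at $(i,0)$ and $i+1$ at $(i,1)$, so $\mu_h(i,1)=p(1-p)^h/K$. Each estimate errs by $\delta$ at two such states. Its mean squared error is thus at most $2p\delta^2/K\le\alpha$, and the answers are valid. Finally, $\hpi$ is in the sink at time $h$ with probability $\sum_{t<h}p(1-p)^t\ge hp(1-p)^H$. Summing over $h\in[H]$ gives the bound.
\end{proof}

Take $H\ge2$, $\varepsilon\in(0,1]$, $\alpha=\varepsilon^3/(KH^4)$ and $\beta=\varepsilon/H$, and let $p$ increase to $2\varepsilon/H^2$. Observation~\ref{obs:tight} and Theorem~\ref{thm:main} then place the worst-case shortfall of \maxiteration{}, for $K\ge3$, between $(1-3/H)\,\varepsilon$ and $(1+1/H)\,\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

The guarantee for \maxiteration{} is the sum over time of inequality \eqref{eq:step}: at each step, either the learner matches a benchmark policy or its squared error covers the remaining reward.

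\paragraph{Limitations and Future Work}
We use the same oracle as \citet{hussing2024} and do not address their question of whether it is necessary. Observation~\ref{obs:tight} concerns \maxiteration{} with worst-case oracle answers. It leaves open whether another algorithm could compete with $\Pi_\beta$ using less accurate estimates.

\end{document}
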